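# The Number of Normative States That a CTL Objective Needs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic normative systems use normative states to change their restrictions over time. We ask whether $k$ normative states suffice for a given CTL objective on every multiagent system where the objective can be achieved. This problem is undecidable for each fixed $k\ge 3$, even for objectives of constant depth whose only temporal operators are $EX$ and $AX$, and even when $k+1$ states are known to suffice. The result also holds for norms that observe whole transitions. The corresponding problem for $\omega$-regular objectives is known to be decidable. For $k=1$ and objectives whose only temporal operators are $EX$ and $AX$, we show that the problem is PSPACE-complete.

## 1. Introduction

A social norm coordinates agents by forbidding some of their actions. Huang, Ruan, Chen and Su [1] introduced *dynamic* normative systems, in which the forbidden actions depend on a normative state as well as on the state of the environment. They gave a CTL objective for which one normative state is not enough, and asked how many states may be needed. From their analysis of norm synthesis they drew an exponential bound.

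Such a bound says little about a particular objective. A designer who knows the objective, but not yet the system, would like to know the least number $\mu(\phi)$ of normative states that suffices wherever the objective $\phi$ can be achieved. For linear-time objectives this question has a good answer. Casares and Ohlmann [2] showed that the memory required by an $\omega$-regular objective in games is computable, and is attained on a game of at most triply exponential size.

Our main result (Theorem 1) is that the bound of [1] cannot be improved to an exact, computable one. For each fixed $k\ge3$, it is undecidable whether $\mu(\phi)=k$ or $\mu(\phi)=k+1$. Consequently, the size of the smallest system that needs the extra state has no computable bound (Corollary 1). The objectives in the proof use only next-time operators, nested to a constant depth. The result holds for a single agent. It also holds when the normative state is updated from whole transitions, as the memory of a strategy in a game is.

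The main difficulty is to show that $k$ states suffice on *every* system. A formula cannot force two paths to meet. It cannot even force two requirements on the same state to be met through the same successor. We deal with the first obstacle by a parity condition that can fail only on a torus. We deal with the second by a requirement that occupies one normative state wherever common successors are guaranteed, and leaves that state free elsewhere.

Our second result (Theorem 2) shows that the lower bound does not extend to static norms. For next-time objectives, deciding whether $\mu(\phi)=1$ is PSPACE-complete. The case $k=2$ remains open.

## 2. Multiagent Systems and Dynamic Norms

We use the model of [1]. A *system* $M$ has a finite set $S$ of states, a nonempty set $I\subseteq S$ of initial states, a finite set $Act$ of joint actions, a transition relation $T\subseteq S\times Act\times S$, and a labelling $\pi$ of states by atomic propositions. Each state $s$ has a nonempty set $L(s)\subseteq Act$ of *available* actions, the product of the sets available to the individual agents. The set $T(s,a)=\{s'\mid(s,a,s')\in T\}$ of *outcomes* of $a$ is nonempty. A *successor* of $s$ is an outcome of an available action. Observation functions play no part in norm synthesis, and we omit them.

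**Definition 1** ([1]). A *dynamic normative system*, or *norm*, on $M$ is a tuple $N=(Q,\delta_{\rm n},\delta_{\rm u},q_0)$. Here $Q$ is a finite set of normative states, $q_0\in Q$ is initial, $\delta_{\rm n}(s,m)\subsetneq L(s)$ is the set of actions forbidden at $s$ in normative state $m$, and $\delta_{\rm u}:Q\times S\to Q$ is the update function. The other available actions are *allowed*. The norm is *static* if $|Q|=1$.

The Kripke structure $K(N)$ has states $S\times Q$, initial states $I\times\{q_0\}$, and the labels of $M$. It has an edge from $(s,m)$ to $(s',\delta_{\rm u}(m,s'))$ whenever $s'$ is an outcome of an action $a$ allowed at $(s,m)$.

A *transition-based norm* is defined in the same way, except that the new normative state may depend on all of $m,s,a,s'$. Every norm is a transition-based norm.

**Example 1** (after [1]). A producer in its initial state $s$ can serve either of two consumers, moving to $s_1$ or to $s_2$, and then returns to $s$. A norm with two states can record who was served last and make the producer alternate, starting with $s_1$.

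## 3. Objective Language and Norm Size

Objectives are CTL formulas with the usual semantics. A *next-time formula* is built from atomic propositions by Boolean connectives and $EX$, with $AX\psi\equiv\neg EX\neg\psi$. Its *depth* is the nesting depth of these two operators. We write $K\models\phi$ if $\phi$ holds at all initial states of $K$. A norm $N$ *achieves* $\phi$ if $K(N)\models\phi$.

**Definition 2.** The *norm size* $\mu(\phi)$ is the least $k\ge1$ such that, on every system where some norm achieves $\phi$, a norm with at most $k$ normative states achieves $\phi$. It is $\infty$ if there is no such $k$. We define $\mu^{\rm tr}(\phi)$ in the same way with transition-based norms. The *norm sizing problem* $NS_k$ is to decide, given $\phi$, whether $\mu(\phi)\le k$.

**Example 2.** In Example 1, let $p$ hold only at $s_1$. The alternating norm achieves $AXp\wedge AX\,AX\,AX\neg p$, and no static norm does. So this objective has norm size at least $2$. On the other hand, $\mu(AXp)=1$, because on any system the restrictions used in $q_0$ can be kept forever.

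If a system is given along with $\phi$, one can simply try all norms with $k$ states. The difficulty of $NS_k$ comes from the quantification over systems.

## 4. Tilings and Local Constraints

A *tile set* is a finite nonempty set $\Theta$ with two relations $\Theta_{\mathsf a},\Theta_{\mathsf b}\subseteq\Theta^2$. A *periodic tiling* is a map $t:(\mathbb Z/e\mathbb Z)^2\to\Theta$, for some $e\ge1$, such that $(t(v),t(v+(1,0)))\in\Theta_{\mathsf a}$ and $(t(v),t(v+(0,1)))\in\Theta_{\mathsf b}$ for all $v$. It is undecidable whether a given tile set has a periodic tiling [3].

We add a third direction $\mathsf c$, with $\Theta_{\mathsf c}=\Theta^2$. Let $W$ be the set of words of length at most $3$ over $\{\mathsf a,\mathsf b,\mathsf c\}$.

**Definition 3.** A *board* is a finite set of nodes. Each node $v$ has a tile $t(v)\in\Theta$ and a *charge* $\gamma(v)\in\{0,1\}$. For each direction $d$ there is a partial map $v\mapsto vd$ on the nodes, with $(t(v),t(vd))\in\Theta_d$ whenever $vd$ is defined. A node $v$ is *inner* if $vw$ is defined for all $w\in W$. A board is *total* if all its nodes are inner.

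A *solution* gives each node a colour $col(v)\in\{0,1\}^3$ and two bits $x(v),y(v)$, such that every inner node satisfies

$$
col(v\mathsf{abc})\ne col(v)\quad\text{or}\quad col(v\mathsf{bac})\ne col(v)\quad\text{or}\quad x(v)\oplus x(v\mathsf a)\oplus y(v)\oplus y(v\mathsf b)=\gamma(v). \tag{1}
$$

The equations are parity constraints in the style of Tseitin [4]. The colours excuse a node from its equation when the board does not look like a grid there.

**Proposition 1.** *If $\Theta$ has a periodic tiling, then some total board has no solution. Otherwise every board has a solution.*

**Proof.** Given a periodic tiling, let $\mathsf a,\mathsf b,\mathsf c$ act on the torus by adding $(1,0)$, $(0,1)$, $(-1,-1)$. Give charge $1$ to exactly one node. Since $v\mathsf{abc}=v=v\mathsf{bac}$ for all $v$, a solution satisfies all the equations in (1). Their sum is $0=1$.

Now suppose that there is no periodic tiling, and take any board. Join each inner node $v$ to those of $v\mathsf{abc}$ and $v\mathsf{bac}$ that differ from $v$. Any $r$ nodes span at most $2r$ edges, so every nonempty subgraph has a node of degree at most $4$. The graph therefore has a proper colouring with five colours. With this colouring, it remains to solve the equations of the inner nodes with $v\mathsf{abc}=v=v\mathsf{bac}$.

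Suppose that these equations have no solution over $\mathbb F_2$. Then there is a nonempty set $X$ of such nodes whose left-hand sides sum to the zero linear form. In particular, $\sum_{v\in X}x(v)=\sum_{v\in X}x(v\mathsf a)$ as linear forms. Hence $X\subseteq X\mathsf a$, and by finiteness $\mathsf a$ permutes $X$. Likewise $\mathsf b$ permutes $X$.

On $X$, the map $\mathsf c$ inverts both $\mathsf{ab}$ and $\mathsf{ba}$, so $\mathsf a$ and $\mathsf b$ commute there. For $v\in X$, the map $(i,j)\mapsto t(v\mathsf a^i\mathsf b^j)$ is then a periodic tiling with $e=|X|!$, a contradiction. $\square$

We need (1) in a special form. Fix a number $n$.

- A *marking* gives each node bits $z_0(v),\dots,z_n(v)$ with $z_0(v)=z_n(v)=0$.
- A *literal* is a triple $\ell=(w,i,\beta)\in W\times\{0,\dots,n\}\times\{0,1\}$. Its value at an inner node $v$ is $val_v(\ell)=z_i(vw)\oplus\beta$.
- A *clause* is a triple $(\ell_0;\ell_1,\ell_2)$ of literals. It holds at $v$ if $val_v(\ell_0)\in\{val_v(\ell_1),val_v(\ell_2)\}$.

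Given sets $C_0,C_1$ of clauses, a marking is *valid* if every clause of $C_{\gamma(v)}$ holds at $v$, for each inner node $v$. The literal $o=(\epsilon,0,0)$ always has value $0$. The four clauses

$$
(\ell;o,o),\qquad \ell\in\{(\epsilon,n,0),(\mathsf a,0,0),(\mathsf b,0,0),(\mathsf c,0,0)\}, \tag{2}
$$

hold under every marking.

**Proposition 2.** *There are a number $n$ and sets $C_0,C_1$ of clauses, independent of $\Theta$ and both containing (2), such that a board has a solution if and only if it has a valid marking.*

**Proof.** Store $col(v),x(v),y(v)$ in $z_1(v),\dots,z_5(v)$. For each charge, (1) is a fixed Boolean condition on these five bits at the nodes $vw$, $w\in W$. Write it in 3-CNF with existentially quantified auxiliary variables.

Let $\mathrm{NAE}$ say that three bits are not all equal. Then $\lambda_1\vee\lambda_2\vee\lambda_3$ is equivalent to
$$\exists\xi\;\big(\mathrm{NAE}(\lambda_1,\lambda_2,\xi)\wedge\mathrm{NAE}(\neg\xi,\lambda_3,o)\big),$$
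and $\mathrm{NAE}(\lambda,\lambda',\lambda'')$ is the clause $(\neg\lambda;\lambda',\lambda'')$.

Store all auxiliary variables for $v$ in $z_6(v),\dots,z_{n-1}(v)$, with $n$ large enough. Only the clauses at $v$ read these bits, so they can be chosen independently for each node. Finally, add (2). $\square$

We fix these $n,C_0,C_1$ from now on.

## 5. The Undecidability of Norm Sizing

**Theorem 1.** *Given $k\ge3$ and a tile set $\Theta$, one can compute a next-time formula $\phi$, of depth bounded by an absolute constant, such that*
$$
\mu(\phi)=\mu^{\rm tr}(\phi)=\begin{cases}k+1&\text{if $\Theta$ has a periodic tiling,}\\ k&\text{otherwise.}\end{cases}
$$
*Hence $NS_k$ is undecidable for every fixed $k\ge3$, and neither $\mu$ nor $\mu^{\rm tr}$ is computable. The same holds if Definition 2 is restricted to systems with one agent and one initial state.*

**Proof.** We construct $\phi$, prove the upper bounds $k+1$ and $k$, and then prove the lower bounds.

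### Construction of the objective

Let $[k]=\{0,\dots,k-1\}$. A node of a board will be represented by a chain of states at positions $0,\dots,n$, followed by one exit state for each direction. Formally, the *positions* are $0,\dots,n,\mathsf a,\mathsf b,\mathsf c$. The steps between them are $i\to i+1$ for $i<n$, and $n\to d$ and $d\to0$ for each direction $d$.

The *route* of a literal $(w,i,\beta)$ is the unique walk from $0$ to $i$ in which the directions visited spell $w$. Its length is $|w|(n+2)+i$, which is at most $H=3(n+2)+n$.

Let $\kappa$ range over the pairs consisting of a charge $\gamma$ and a clause of $C_\gamma$. We use the following *sorts* of states:

- $init$, and a sort $dem_i$ for each of the demands $\chi_i$ listed below;
- $test_q$ for $q\in[k]$;
- $check_\kappa$ and $relay_\kappa$ for each $\kappa$;
- the *grid sorts* $(\tau,\gamma,j)$, for a tile $\tau$, a charge $\gamma$ and a position $j$.

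Each sort has its own atomic proposition. Inside a formula, a sort means that its proposition is true and those of all other sorts are false. Thus a state has at most one sort. There is one further proposition $p$.

A pair $((\tau,\gamma,j),(\tau',\gamma',j'))$ of grid sorts is *legal* if $j\to j'$ and one of the following holds:

- $j'\neq0$ and $(\tau',\gamma')=(\tau,\gamma)$;
- $j'=0$ and $(\tau,\tau')\in\Theta_j$.

Let $\langle j\rangle\psi$ be the disjunction of $\sigma\wedge EX(\sigma'\wedge\psi)$ over all legal pairs $(\sigma,\sigma')$ in which $\sigma'$ has position $j$. Let $start_\gamma=\bigvee_\tau(\tau,\gamma,0)$.

For $q\in[k]$ and $B\subseteq[k]$, define
$$
\begin{aligned}
yes_q&=EX(test_q\wedge AXp), & no_q&=EX(test_q\wedge AX\neg p),\\
in_B&=\bigwedge_{q\in[k]\setminus B}no_q, & is_q&=yes_q\wedge in_{\{q\}}.
\end{aligned}
$$
Informally, $is_q$ says that the normative state is $q$, and $in_B$ says that it lies in $B$.

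For a literal $\ell=(w,i,\beta)$ with route $0,j_1,\dots,j_l$, define
$$
\omega_\ell=\langle j_1\rangle\cdots\langle j_l\rangle\, in_{\{0,\,1+\beta\}}.
$$
With $\sigma$ ranging over the grid sorts and $pos(\sigma)$ denoting its position, define
$$
\Gamma_0=is_0,\qquad \Gamma_{h+1}=is_0\wedge\bigvee_\sigma\Big(\sigma\wedge\bigwedge_{j:\;pos(\sigma)\to j}\langle j\rangle\Gamma_h\Big).
$$
For $\kappa=(\gamma,(\ell_0;\ell_1,\ell_2))$ and $q\in\{0,1,2\}$, define
$$
\begin{aligned}
read_{\kappa,q}&=EX(start_\gamma\wedge in_{\{1,2\}})\wedge EX(start_\gamma\wedge\omega_{\ell_q}),\\
cert_\kappa&=EX(start_\gamma\wedge\Gamma_H).
\end{aligned}
$$

The *demands* $\chi_1,\chi_2,\dots$ are the following formulas.

- **D1.** $\sigma\wedge is_q$, for each grid or check sort $\sigma$ and each $q\in[k]$.
- **D2.** $\sigma\wedge in_{\{1,2\}}\wedge EX(\sigma'\wedge is_q)$, for each legal pair $(\sigma,\sigma')$ and $q\in\{1,2\}$.
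- **D3.** $check_\kappa\wedge is_0\wedge EX(relay_\kappa\wedge cert_\kappa)$, for each $\kappa$.
- **D4.** $check_\kappa\wedge is_q\wedge EX(relay_\kappa\wedge read_{\kappa,q})$, for each $\kappa$ and $q\in\{1,2\}$.
- **D5.** $check_\kappa\wedge in_{\{0,1,2\}}\wedge EX(relay_\kappa\wedge read_{\kappa,0})$, for each $\kappa$.

The objective is
$$
\phi=init\wedge AX\bigwedge_i(dem_i\Rightarrow EX\chi_i).
$$
Its depth is at most $H+6$.

The idea is that the normative states $1$ and $2$ carry a bit along the grid. A norm writes a marking by choosing where to exchange them, and $\omega_\ell$ reads the value of $\ell$. At a check state, the four demands D3–D5 compete for three normative states. If D3 occupies state $0$, then D5 must share a state with one of the demands D4, and this is the condition of the clause. Where $cert_\kappa$ cannot hold, the three literals may be read from unrelated parts of the system, but state $0$ is then free for D5.

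### Upper bound: $k+1$ states always suffice

Let $M$ be any system. For formulas built from sorts, $yes_q$ and $no_q$ by $\wedge$, $\vee$ and $EX$, we define when they are *feasible* at a state $s$ of $M$.

- A sort is feasible at the states of that sort.
- $yes_q$ is feasible at $s$ if $s$ has a successor of sort $test_q$ with an available action all of whose outcomes satisfy $p$. For $no_q$, replace $p$ by $\neg p$.
- Conjunction and disjunction are treated as usual.
- $EX\psi$ is feasible at $s$ if $\psi$ is feasible at a successor of $s$.

By induction, if such a formula holds at $(s,m)$ under some transition-based norm, then it is feasible at $s$.

Call $M$ *viable* if every initial state has sort $init$ and has an available action with the following property: each outcome of a sort $dem_i$ has a successor at which $\chi_i$ is feasible. If a transition-based norm achieves $\phi$ on $M$, then $M$ is viable. So it suffices to construct norms, in the sense of Definition 1, on viable systems.

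We take $Q=[k]$ or $Q=[k]\cup\{k\}$, with $q_0=0$. Actions are restricted as follows.

- At an initial state, allow only the action given by viability.
- At a state of sort $test_q$, in normative state $q$, allow only one action whose outcomes all satisfy $p$, if there is one. In every other normative state, do the same with $\neg p$.
- In all other cases, forbid nothing.

At test and check states $s$, the update $\delta_{\rm u}(\cdot,s)$ is the identity. At a grid state it is either the identity or the transposition of $1$ and $2$. In the latter case we say that $s$ *swaps*. Updates that are never specified are arbitrary.

The following facts hold for every choice of swapping states.

- **F1.** At a grid or check state $s$, a feasible $is_q$ holds at $(s,q)$. A feasible $in_B$ holds at $(s,m)$ for all $m\in B$, and also for $m=k$ if $k\in Q$.
- **F2.** If $cert_\kappa$ is feasible at a state $r$ of sort $relay_\kappa$, then it holds at $(r,0)$. We call such a state $r$ *certified*.
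- **F3.** For each state $r$ of sort $relay_\kappa$ and each $q\in\{0,1,2\}$, there is $m_q(r)\in\{1,2\}$ such that $read_{\kappa,q}$ holds at $(r,m_q(r))$ if it is feasible at $r$.

F1 follows from the rule for test states. F2 follows from F1, because every grid update fixes $0$.

For F3, suppose that $read_{\kappa,q}$ is feasible. Its first conjunct holds at both $(r,1)$ and $(r,2)$. For the second, let $\ell_q=(w,i,\beta)$ and take a path of grid states that witnesses feasibility. The updates along it compose to a permutation of $\{1,2\}$. Let $m_q(r)$ be the preimage of $1+\beta$.

We will choose the swapping states and the relay updates so that

$$
\text{every demand that is feasible at a state $s$ holds at $(s,m)$ for some $m\in Q$.} \tag{3}
$$

This is enough. Let $s'$ have sort $dem_i$ and a successor $s$ at which $\chi_i$ is feasible, and take $m$ from (3). Since $s$ is a grid or check state, $\delta_{\rm u}(\cdot,s)$ is a permutation. Let $\delta_{\rm u}(\cdot,s')$ be constantly equal to the preimage of $m$. The truth of a demand does not depend on the updates at states of the sorts $dem_i$, so these choices preserve (3), and the norm achieves $\phi$.

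Condition (3) always holds for D1, with $m=q$. It also holds for D2: take for $m$ the preimage of $q$ under the update at a witnessing successor. Only D3–D5 remain.

With $Q=[k]\cup\{k\}$, let no state swap, and let the update at each relay state $r$ be
$$
0\mapsto0,\qquad 1\mapsto m_1(r),\qquad 2\mapsto m_2(r),\qquad k\mapsto m_0(r).
$$
By F1–F3, feasible demands D3, D4 and D5 hold in the normative states $0$, $q$ and $k$, respectively. So $k+1$ states suffice on every viable system.

### Upper bound: $k$ states suffice if there is no periodic tiling

We first extract a board from $M$. The *height* of a grid state is the largest $h\le H$ for which $\Gamma_h$ is feasible there, if such an $h$ exists. At every state that has a height, $is_0$ is feasible.

Let $s$ have height $h\ge1$, and let $j$ be one step after the position of $s$. By the definition of $\Gamma_h$, we can fix a successor $f_j(s)$ that has position $j$, has height at least $h-1$, and forms a legal pair of sorts with $s$. In all other cases $f_j(s)$ is undefined.

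For a grid state $s$ of position $i\in\{0,\dots,n\}$, let $end(s)$ be the result of applying $f_{i+1},\dots,f_n$ in turn, if it is defined. The nodes of the board are the grid states of position $n$, with the tile and charge of their sort. We put
$$
vd=end(f_0(f_d(v)))
$$
whenever this is defined. Legality ensures that this is a board. By Propositions 1 and 2, it has a valid marking $z$.

Let $Q=[k]$. A grid state $s$ swaps exactly when it has a position $i\in\{1,\dots,n\}$, the node $end(s)$ is defined, and $z_{i-1}(end(s))\neq z_i(end(s))$.

Consider a certified state $r$ of sort $relay_\kappa$, where $\kappa=(\gamma,(\ell_0;\ell_1,\ell_2))$. It has a successor $s$ of position $0$, charge $\gamma$ and height $H$. Every route can be followed from $s$ by the maps $f_j$, and every state met in this way has a height. In particular, $v=end(s)$ is an inner node of charge $\gamma$.

Follow the route of $\ell_q=(w,i,\beta)$ from $s$, and count the swapping states modulo $2$.

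- States of position $0,\mathsf a,\mathsf b,\mathsf c$ do not swap.
- The states on a full passage from position $0$ to position $n$ all have the same end $v'$. So the passage contributes $z_0(v')\oplus z_n(v')=0$.
- The states on the last passage, from $0$ to $i$, have end $vw$. So this passage contributes $z_i(vw)$.

Thus the normative state $1+val_v(\ell_q)$ at $r$ becomes $1+\beta$ at the last state of the route. There $in_{\{0,1+\beta\}}$ is feasible, because its conjuncts are among those of $is_0$. By F1, the second conjunct of $read_{\kappa,q}$ holds at $(r,1+val_v(\ell_q))$. The first conjunct holds there too if it is feasible.

For certified $r$ we may therefore take $m_q(r)=1+val_v(\ell_q)$ in F3. Since the marking is valid,

$$
m_0(r)\in\{m_1(r),m_2(r)\}\quad\text{for every certified } r. \tag{4}
$$

Now let the update at each relay state $r$ be
$$
1\mapsto m_1(r),\qquad 2\mapsto m_2(r),\qquad 0\mapsto\begin{cases}0&\text{if $r$ is certified,}\\ m_0(r)&\text{otherwise.}\end{cases}
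$$
A feasible demand D3 is witnessed by a certified relay state, so it holds in normative state $0$. A feasible demand D4 holds in normative state $q$.

Let $r$ witness a feasible demand D5. If $r$ is not certified, the demand holds in normative state $0$. If $r$ is certified, it holds in normative state $1$ or $2$, by (4). This proves (3), so $k$ states suffice.

### Lower bounds

Given a total board $U$, possibly empty, we build a single-agent system $M_U$ with the following states and edges.

1. For each node $v$ and position $j$, there is a state $[v,j]$ of sort $(t(v),\gamma(v),j)$. The *grid edges* lead from $[v,j]$ to $[v,j']$ when $j\to j'$ and $j'\neq0$, and from $[v,d]$ to $[vd,0]$ for each direction $d$.
2. For each node $v$ and each $\kappa$ with charge $\gamma(v)$, there are states $c_{v,\kappa}$ and $r_{v,\kappa}$ of sorts $check_\kappa$ and $relay_\kappa$. Edges lead from $c_{v,\kappa}$ to $r_{v,\kappa}$ and from $r_{v,\kappa}$ to $[v,0]$. There is also one extra state of some check sort, which is needed only when $U$ is empty.
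3. For each $q\in[k]$, there is one state of sort $test_q$. It has an edge from every grid and check state. It has edges to two sinks, which have self-loops and no sort, and exactly one of which satisfies $p$.
4. For each demand $\chi_i$ and each state $s$ above at which $\chi_i$ is feasible, there is a state of sort $dem_i$ whose only edge leads to $s$.
5. There is one initial state, of sort $init$. It has a single available action, whose outcomes are all the states in item 4.

Each edge in items 1–4 has its own available action, with that single outcome.

The system is viable, so a norm with $k+1$ states achieves $\phi$ on it. All formulas $yes_q$ and $no_q$ are feasible at all grid and check states. Hence the demands D1 are feasible at the states of their sort, and the demands D2 for the sorts of a grid edge are feasible at its source. Since $U$ is total, the demands D3–D5 for $\kappa$ are feasible at each $c_{v,\kappa}$.

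Suppose that a transition-based norm with $|Q|\le k$ achieves $\phi$ on $M_U$. We show that $|Q|=k$ and that $U$ has a valid marking.

By items 4 and 5, the norm satisfies (3). Each edge belongs to a single transition, so it determines a map $Q\to Q$. In particular, $yes_q$ and $no_q$ cannot both hold at a pair $(s,m)$, since they refer to the same test state in the same normative state. It follows that the formulas $is_q$ exclude one another.

By D1 we get $|Q|=k$. Moreover, at each grid or check state $s$, the condition $(s,m)\models is_q$ defines a bijection between $Q$ and $[k]$. Call $q$ the *name* of $m$ at $s$. If $in_B$ holds at $(s,m)$, then the name of $m$ at $s$ lies in $B$.

By D2, each grid edge maps the two normative states named $1,2$ at its source onto those named $1,2$ at its target. Give the edge *parity* $1$ if it exchanges these names, and parity $0$ otherwise.

For a literal $\ell=(w,i,\beta)$, let $val'_v(\ell)$ be the sum modulo $2$ of $\beta$ and the parities along the route of $\ell$ from $[v,0]$. A grid state has at most one successor of each position. The definition of $\omega_\ell$ therefore gives:

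$$
\text{if $m$ has name $1+\alpha\in\{1,2\}$ at $[v,0]$ and $([v,0],m)\models\omega_\ell$, then $\alpha=val'_v(\ell)$.} \tag{5}
$$

Fix $c=c_{v,\kappa}$, with clause $(\ell_0;\ell_1,\ell_2)$. Since names are unique, D3 holds at $c$ in the normative state named $0$. Likewise, the demands D4 hold in the states named $1$ and $2$. Demand D5 holds at some $(c,m)$, where $m$ has a name $q\in\{0,1,2\}$.

Let $m'$ be the image of $m$ along the two edges from $c$ to $[v,0]$. By $read_{\kappa,0}$ and (5), the name of $m'$ is $1+val'_v(\ell_0)$. If $q=0$, then D3 would give $m'$ the name $0$, which is impossible. So $q\in\{1,2\}$, and D4 and (5) give $val'_v(\ell_q)=val'_v(\ell_0)$. Thus every clause of $C_{\gamma(v)}$ holds under $val'_v$.

Let $z_i(v)$ be the total parity of the chain from $[v,0]$ to $[v,i]$. Then $z_0(v)=0$ and $val'_v(o)=0$. The clauses (2) show that $z_n(v)=0$. They also show that the path from $[v,0]$ through $[v,d]$ to $[vd,0]$ has total parity $0$, for every $v$ and $d$. So $z$ is a marking whose values $val_v$ coincide with $val'_v$. It is therefore valid.

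The empty board now shows that $\mu(\phi)$ and $\mu^{\rm tr}(\phi)$ are at least $k$. If $\Theta$ has a periodic tiling, Propositions 1 and 2 give a total board with no valid marking, so both are at least $k+1$. The systems $M_U$ have one agent and one initial state, and the upper bounds hold for all systems. This completes the proof. $\square$

**Corollary 1.** *Fix $k\ge3$. There is no computable function $F$ such that every next-time formula $\phi$ with $\mu(\phi)>k$ has a system with at most $F(|\phi|)$ states on which $\phi$ can be achieved, but not with $k$ normative states.*

**Proof.** The norms of Definition 1 see an action only through its set of outcomes, and only the propositions in $\phi$ matter. So there are finitely many systems to consider of each size. Given $F$ and a formula $\phi$ from Theorem 1, we could try all norms with at most $k+1$ states on all systems with at most $F(|\phi|)$ states. This would decide whether $\mu(\phi)=k+1$. $\square$

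## 6. The Complexity of the Static Case

The problem $NS_1$ asks whether dynamic norms can always be avoided for a given objective. For next-time objectives, we show that this depends only on what happens when two states are merged. As in Definition 2, systems may have several initial states.

Let $K=(V,I,R,\pi)$ be a finite Kripke structure in which every state $v$ has a nonempty set $R(v)$ of successors. Two distinct states $v_1,v_2$ with the same label form an *admissible pair* if neither $I$ nor $R(I)$ contains both. For a nonempty $B\subseteq\{1,2\}$, let $K_B$ be obtained by giving both states the successors $\bigcup_{j\in B}R(v_j)$ and then identifying them. The identification does not affect the truth of any formula.

**Definition 4.** A formula $\phi$ is *mergeable* if, for every $K\models\phi$ and every admissible pair in $K$, one of the three structures $K_B$ satisfies $\phi$.

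**Proposition 3.** *A next-time formula $\phi$ has $\mu(\phi)=1$ if and only if it is mergeable.*

**Proof.** ($\Leftarrow$) Let $N$ achieve $\phi$ on $M$. Say that a structure lies *over* $M$ if it has a label-preserving map $h$ to $S$ with two properties:

- $h$ maps its initial states bijectively onto those of $M$;
- for each state $v$, the set $h(R(v))$ is the union of the outcomes of a nonempty set of actions available at $h(v)$.

Merging an admissible pair with the same image preserves both properties.

Start with $K(N)$, and use fresh copies without incoming edges as its initial states. This structure lies over $M$ and satisfies $\phi$. The map $h$ is injective on $R(I)$, because the only possible element of $R(I)$ over $s$ is $(s,\delta_{\rm u}(q_0,s))$.

First merge non-initial states with the same image, one pair at a time, always choosing $B$ so that $\phi$ is preserved. The map $h$ stays injective on $R(I)$, so each pair is admissible. At the end, $h$ is injective on the set $Z$ of non-initial states, and every edge ends in $Z$.

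Next, whenever an initial state outside $Z$ has the same image as a member of $Z$, merge the two and count the result as a member of $Z$. The pair is admissible, because the first state has no incoming edge and $h$ is injective on initial states. Every edge still ends in $Z$.

When no such pair is left, $h$ is injective. The action sets in the second property then define a static norm that achieves $\phi$.

($\Rightarrow$) Let $\mu(\phi)=1$, let $K\models\phi$, and let $v_1,v_2$ be admissible. Choose $D\ge2$ at least as large as the depth of $\phi$. Unfold $K$ into layers $V\times\{0,\dots,D\}$, with initial states $I\times\{0\}$ and self-loops on the last layer. This structure satisfies $\phi$.

To *merge layer $i<D$ by $B_i$* is to give both $(v_1,i)$ and $(v_2,i)$ the successors $\bigcup_{j\in B_i}R(v_j)\times\{i+1\}$. We claim that the layers can be merged in turn while preserving $\phi$. In each of the layers $0$ and $1$, at most one of the two states is reachable, so we can keep its successors.

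For $2\le i<D$, build a single-agent system from the current structure as follows.

- Keep one copy of the layers after $i$.
- Add four states $s_1,\dots,s_4$ with the label of $v_1$. Each has two actions $j=1,2$, with outcomes $R(v_j)\times\{i+1\}$.
- For each pair $1\le g<g'\le4$, add a separate copy of the layers $0,\dots,i$, with its initial states, in which $(v_1,i)$ and $(v_2,i)$ are replaced by $s_g$ and $s_{g'}$.
- Give every other state a single action, whose outcomes are its successors.

A norm can record $(g,g')$ on entering layer $1$, and then allow only action $1$ at $s_g$ and only action $2$ at $s_{g'}$. It achieves $\phi$, so some static norm does too. That norm allows the same set $B_i$ at two of the four states. The copy belonging to these two shows that merging layer $i$ by $B_i$ preserves $\phi$. This proves the claim.

Finally, turn $K$ into a system by identifying $v_1$ and $v_2$. Give the new state two actions, whose outcomes are the images of $R(v_1)$ and $R(v_2)$, and give every other state a single action. Consider the norm that counts steps up to $D$ and allows $B_i$ at the new state at time $i<D$. By the claim, it achieves $\phi$. So a static norm achieves $\phi$, which means that some $K_B$ satisfies $\phi$. $\square$

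**Theorem 2.** *For next-time objectives, $NS_1$ is PSPACE-complete.*

**Proof.** **PSPACE membership.** We use basic hybrid logic. It extends modal logic with nominals, each true at exactly one state, and with formulas $@_x\psi$, which say that $\psi$ holds at the state named $x$. Its satisfiability problem is in PSPACE [5], and finite models suffice by filtration.

Let $B_1,B_2,B_3$ be the nonempty subsets of $\{1,2\}$. If $\phi$ is not mergeable, there are $K\models\phi$, an admissible pair $v_1,v_2$, and initial states $w_1,w_2,w_3$ such that $\phi$ fails at $w_j$ in $K_{B_j}$. Shrinking $I$ preserves admissibility, so we may assume $I=\{w_1,w_2,w_3\}$. We use these five states as nominals.

Guess a truth constant $c_{j,\psi}$ for each $j$ and each subformula $EX\psi$ of $\phi$. Define a translation $\psi^j$ that leaves propositions unchanged, commutes with Boolean connectives, and satisfies
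$$
(EX\psi)^j=\big((v_1\vee v_2)\wedge c_{j,\psi}\big)\vee\big(\neg(v_1\vee v_2)\wedge EX\psi^j\big).
$$
Let $D\ge1$ bound the depth of $\phi$. Take the conjunction of the following formulas:

- $@_{v_1}\neg v_2$, and $@_{v_1}p\Leftrightarrow @_{v_2}p$ for each proposition $p$ of $\phi$;
- $\neg\bigwedge_{i=1,2}\bigvee_j@_{w_j}v_i$ and $\neg\bigwedge_{i=1,2}\bigvee_j@_{w_j}EXv_i$;
- $c_{j,\psi}\Leftrightarrow\bigvee_{i\in B_j}@_{v_i}EX\psi^j$, for each guessed constant;
- $@_{w_j}(\phi\wedge\neg\phi^j)$, for $j=1,2,3$;
- $@_x(AX)^iEX\,true$, for each of the five nominals $x$ and each $i\le D$.

The first two items express admissibility. Given the third, induction shows that $\psi^j$ holds at a state of $K$ exactly when $\psi$ holds at its image in $K_{B_j}$. By the last item, states without successors are more than $D$ steps from every named state. We can therefore give them self-loops without affecting the other items.

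So $\phi$ is not mergeable exactly when the conjunction is satisfiable for some guess. The conjunction has polynomial size, and we can try all guesses in polynomial space. Proposition 3 now gives membership.

**PSPACE hardness.** Satisfiability of next-time formulas is that of the modal logic of serial frames, which is PSPACE-hard [6] and has the finite model property. Given $\psi$, take fresh propositions $p,p'$ and let
$$
\phi=EX\psi\wedge EX(p'\wedge EX\,AXp\wedge EX\,AX\neg p).
$$
If $\psi$ is unsatisfiable, then no norm achieves $\phi$, and $\mu(\phi)=1$.

Otherwise, take an initial state with two successors. The first starts a finite model of $\psi$. The second is the only state satisfying $p'$, and it has two equally labelled successors $v_1,v_2$. These lead to a sink satisfying $p$ and to a sink satisfying $\neg p$, respectively. The structure satisfies $\phi$, the pair $v_1,v_2$ is admissible, and no $K_B$ satisfies $\phi$. Hence $\mu(\phi)>1$. Since PSPACE is closed under complement, hardness follows. $\square$

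## 7. Related Work

**Norm synthesis.** Shoham and Tennenholtz [7] studied the synthesis of static norms. The dynamic model and the question about the number of normative states come from [1]. Alechina, De Giacomo, Logan and Perelli [8] synthesise dynamic norms for ATL\* objectives. In these problems the system is part of the input, whereas norm size depends on the objective alone.

**Memory of linear-time objectives.** Exact memory requirements are known for Muller objectives [9] and for safety objectives [10]. Casares and Ohlmann showed that positionality of $\omega$-regular objectives is decidable [11]. Their later work [2] is the closest to ours. For an objective given by a deterministic parity automaton, it places the question whether $k$ memory states suffice in NP, and it shows that games of triply exponential size determine the answer. Theorem 1 and Corollary 1 show that neither decidability nor any computable bound of this kind carries over to branching-time objectives. We know of no earlier undecidability result for the memory requirement of a CTL objective.

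**Tilings and local constraints.** Grid encodings give undecidability results for locally checkable labellings [12, 13]. They also do so for quantified CTL, where propositional quantifiers can test whether two paths meet [14]. Our objectives have no such quantifiers, so the test is made through the shortage of normative states. The use of boundedly many colours to witness that short walks do not close is in the spirit of Häggkvist and Hell [15]. The parity constraints and the use of auxiliary variables go back to Tseitin [4], and the reduction to not-all-equal constraints is standard [16].

**Positional strategies.** Reducing positionality to the choice at a single state is a familiar method, used for example by Gimbert and Zielonka [17]. Proposition 3 applies it to norms, which may allow several actions at once and must satisfy branching requirements.

## 8. Conclusions

The number of normative states that a CTL objective needs over all systems cannot be computed. For every $k\ge3$, no algorithm distinguishes the objectives that need $k$ states from those that need $k+1$, even among next-time formulas of constant depth. For next-time objectives, whether static norms always suffice is PSPACE-complete.

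We have not settled $NS_2$, since our reduction uses two normative states to carry a bit and a third for $cert_\kappa$. We have also not settled $NS_1$ for full CTL. Mergeability is still sufficient there, by the same proof, but our proof of necessity uses bounded depth.
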